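\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ex}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\bf Mean Reversion, One Lot at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trader who pays a fee on every lot should leave the position alone until it
strays out of a buffer around the ideal one. Martin and Sch\"oneborn found
equations for the edges of this buffer when the price is a one-dimensional
diffusion, and deduced that its width scales as the cube root of a small fee. We
give a short and complete proof of both results, in which the cube root and its
constant come from the error term of the trapezoidal rule. The diffusion is
assumed non-explosive, with locally Lipschitz coefficients, positive volatility,
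and finite discounted variance and costfree value. The cube-root law holds
wherever the coefficients are $C^3$ and the ideal position has nonzero slope.
The proof also shows that the buffer is optimal among all strategies, and
supplies a curvature term missing from the original formula for its
displacement.
\end{abstract}

\section*{Introduction}

When a price diffuses, so does the position that one would ideally hold, and
following it exactly runs up an infinite bill in linear costs. The remedy is to
divide the plane of price and position into a no-trade (NT) zone and two
discrete-trade (DT) zones, from which one trades straight to the nearer edge of
the NT zone. The problem is where to put the edges.

For the Merton problem this was settled by Davis \& Norman \cite{DN} and Shreve
\& Soner \cite{SS}. A width proportional to the cube root of the cost appears in
the latter work, in Whalley \& Wilmott's treatment of option hedging \cite{WW},
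and in Dixit's study of entry and exit \cite{Dixit}; Rogers \cite{Rogers}
explains the exponent. Martin \& Sch\"oneborn \cite{MS} treat a general
mean-reverting diffusion with a running penalty on variance. They assume a
DT-NT-DT strategy with invertible boundaries, compute its value from a Green's
function, and differentiate with respect to the boundaries. This gives two
coupled equations, which they expand to third order with the help of identities
for generalised Wronskians.

Parts of that route have since been shortened. Rej et al.\ \cite{Rej} observe
that the solution of \cite{MS} obeys a simple second-order contact condition, of
the kind studied by Dumas \cite{Dumas}. De Lataillade \& Chaouki \cite{LC},
following \cite{LDPB}, obtain boundary equations from a formal argument about
the marginal lot, and solve them for an Ornstein-Uhlenbeck (OU) predictor.
Complete proofs for the related problem of reversible investment use more
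machinery. Federico \& Pham \cite{FP}, for example, use a Dynkin game and
viscosity solutions, and assume that the marginal running cost is monotone in
the state.

Here we work with one bounded function $u$, the value of the marginal lot, and
never solve for it. We construct $u$ by shooting, and a single integration by
parts shows that it trades each lot optimally. Across the NT zone $u$ runs from
its maximum to its minimum, so $u'$ vanishes at both ends; these conditions are
the boundary equations. The trapezoidal rule therefore estimates $\int u'$ as
zero, and the whole round-trip cost is the error of that rule,
$(\mbox{width})^3u'''/12$. This is the cube-root law.

No Green's function, Wronskian or variation of the boundary is needed. Under the
standing assumptions of the next section the DT-NT-DT form is proved along the
way, and the ideal position need not be monotone. Both points were left open in
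\cite{MS}. The small-cost expansion is local, and needs $C^3$ coefficients and a
nonzero slope of the ideal position.

The splitting of a position into separately traded lots is due to Guo \& Tomecek
\cite{GT}. It is well known that the marginal value solves a double obstacle
problem, and Jeon et al.\ \cite{JKPR} have recently combined these two ideas in
a multifactor investment model. The bounded penalty in our construction of $u$
follows Lewy \& Stampacchia \cite{LS}. Our contribution is an elementary
execution of this scheme in the setting of \cite{MS}, together with the
trapezoidal argument. The latter may be seen as an exact substitute for the
polynomial approximations used in \cite{Dixit,WW}.

\section*{Notation; the costfree solution}

The price obeys
\[
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x,
\]
on a filtered space satisfying the usual conditions. The discount rate $r$, the
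risk appetite $G$, and the costs $\eps_+$ of buying and $\eps_-$ of selling one
lot are positive constants, and $\eps=\frac12(\eps_++\eps_-)$. Our
\emph{standing assumptions} are that $\mu$ and $\sigma$ are locally Lipschitz on
$\R$, that $\sigma>0$, that $X$ does not explode, and that for every $x$
\begin{equation}
\ex\int_0^\infty e^{-rt}\big(\sigma^2+\mu^2/\sigma^2\big)\,dt<\infty .
\label{eq:finite}
\end{equation}
Inside time integrals, functions of the price are evaluated at $X_t$. Condition
(\ref{eq:finite}) says that the risk of a fixed position and the costfree value
are finite, as is implicit in \cite{MS}.

A strategy is an adapted right-continuous process $\theta_t$ of locally finite
variation, starting from a given position $\theta_{0-}$. Superscripts $\pm$
denote positive and negative parts, so that $d\theta^+$ and $d\theta^-$ are the
purchases and sales, including any made at time $0$. We are to maximise
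\[
\ex\int_0^\infty e^{-rt}\Big[\Big(\mu\theta_t-\frac{\sigma^2\theta_t^2}{2G}\Big)dt
-\eps_+\,d\theta^+-\eps_-\,d\theta^-\Big].
\]
Without costs the best position is $g_0=G\mu/\sigma^2$. On completing the
square, the objective becomes the costfree value less the \emph{loss}
\begin{equation}
\Lambda(\theta)=\ex\int_0^\infty e^{-rt}\Big[\frac{\sigma^2}{2G}(\theta_t-g_0)^2\,dt
+\eps_+\,d\theta^++\eps_-\,d\theta^-\Big].
\label{eq:loss}
\end{equation}
By (\ref{eq:finite}), never trading has finite loss. A strategy is of
\emph{DT-NT-DT type} with boundaries $g_-<g_+$ if it keeps
$g_-(X_t)\le\theta_t\le g_+(X_t)$, buys only when $\theta_t=g_-(X_t)$, and sells
only when $\theta_t=g_+(X_t)$.

The marginal running utility at position $\theta$, and the generator of $X$, are
\[
q_\theta=\frac{\sigma^2}{G}(g_0-\theta),\qquad
\LL v=\mu v'+\tfrac12\sigma^2v''=\frac{\sigma^2}{2p}(pv')',
\]
where $p(x)=\exp\int_0^x2\mu/\sigma^2$. Let $\tau_n$ be the earlier of time $n$
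and the exit time of $X$ from $(-n,n)$, so that $\tau_n\to\infty$.

We quote two textbook facts. First, It\^o's formula holds for $C^1$ functions
with locally Lipschitz derivative, and since $\sigma>0$ the process $X$ spends
no time in a Lebesgue null set \cite[\S3.7]{KS}. The second is the coarea
formula \cite[Theorem~3.40]{AFP}. Call a right-continuous $\{0,1\}$-valued path
with locally finitely many jumps a \emph{switch}. For a path $\theta$ of locally
finite variation and almost every $k$, the function $\one\{k<\theta_t\}$ agrees
for almost all $t$ with a switch $\xi^k$. Moreover, with
$\xi^k_{0-}=\one\{k<\theta_{0-}\}$,
\begin{equation}
d\theta^\pm=\int_\R(d\xi^k)^\pm\,dk .
\label{eq:coarea}
\end{equation}

\section*{Trading with costs: Main results}

By a \emph{slice} at height $\theta$ we mean a maximal interval of prices on
which $g_-<\theta<g_+$.

\begin{theorem}
Under the standing assumptions there are real functions $g_-<g_+$ with the
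following properties.

\smallskip\noindent
{\rm(a)} From every initial price and position there is a unique optimal
strategy. It is of DT-NT-DT type with boundaries $g_\pm$.

\smallskip\noindent
{\rm(b)} Let a slice at height $\theta$ have one end $h_-$ in the buying zone
$\{\theta\le g_-\}$ and the other end $h_+$ in the selling zone
$\{\theta\ge g_+\}$. Let $C_\pm$ be independent solutions of $(r-\LL)C=0$, and
$I$ any solution of $(r-\LL)I=q_\theta$. Then
\begin{equation}
\begin{vmatrix}
C_+(h_+)&C_-(h_+)&I(h_+)+\eps_-\\
C_+(h_-)&C_-(h_-)&I(h_-)-\eps_+\\
C_+'(h)&C_-'(h)&I'(h)
\end{vmatrix}=0\qquad\mbox{for $h=h_+$ and $h=h_-$.}
\label{eq:det}
\end{equation}

\noindent
{\rm(c)} Suppose that $\mu,\sigma$ are $C^3$ and $g_0'\ne0$ on an open interval
$J$, and put
\[
w=\Big(\frac{3\eps G}{-2g_0'}\Big)^{1/3}\qquad\mbox{(real cube root).}
\]
For $x\in J$ and small $\eps$ there is exactly one slice near $x$ at height
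$g_0(x)$, and it is of the kind in {\rm(b)}. As $\eps\to0$,
\begin{align}
h_\pm&=x\pm w-\Big(\frac{2g_0}{3G}+\frac{g_0''}{6g_0'}\Big)w^2+O(\eps),
\label{eq:h}\\
g_\pm(x)&=g_0\pm\Big(\frac{3\eps G\,|g_0'|^2}{2}\Big)^{1/3}
+\Big(\frac{2g_0g_0'}{3G}+\frac{g_0''}{3}\Big)w^2+O(\eps).
\label{eq:g}
\end{align}
The right-hand sides are evaluated at $x$, and the errors are locally uniform on
$J$ and uniform in the ratio $\eps_+/\eps_-$.
\end{theorem}

In \cite{MS} the boundaries are taken to be decreasing and invertible, and then
(b) applies with $h_\pm=g_\pm^{-1}(\theta)$. Expanding (\ref{eq:det}) along its
last column gives equations (15) and (16) of that paper. The terms of order
$\eps^{1/3}$ in (\ref{eq:h},\ref{eq:g}) are its half-widths (17) and (18). The
terms in $w^2$ are its displacements (19) and (20), with a correction in $g_0''$
that we discuss among the examples.

\subsection*{ODE for the marginal value}

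An extra lot should be worth between $-\eps_-$ and $\eps_+$, since it can always
be sold or bought. While it is not being traded it earns at the rate $q_\theta$.
This suggests the following description of its value.

\begin{lemma}
For each $\theta$ there is exactly one $C^1$ function
$u=u_\theta:\R\to[-\eps_-,\eps_+]$, with locally Lipschitz derivative, such that
almost everywhere
\begin{equation}
(r-\LL)u\le q_\theta\ \mbox{ where } u>-\eps_-,\qquad
(r-\LL)u\ge q_\theta\ \mbox{ where } u<\eps_+ .
\label{eq:obstacle}
\end{equation}
There are real functions $g_-<g_+$ such that
\begin{equation}
u_\theta(x)=\eps_+\iff\theta\le g_-(x),\qquad
u_\theta(x)=-\eps_-\iff\theta\ge g_+(x),
\label{eq:zones}
\end{equation}
and $g_\pm=g_0+O(\eps^{1/3})$ locally uniformly as $\eps\to0$.
\end{lemma}

The Lemma is proved in the first note of the Appendix, which is the only part of
the Appendix that the Theorem needs.

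\subsection*{Optimality, lot by lot}

Label the lots by $k\in\R$, and say that lot $k$ is held when $k<\theta_t$. For
an adapted switch $\xi$ with $\xi_{0-}=\one\{k<\theta_{0-}\}$, define the loss
on that lot as
\[
\Lambda_k(\xi)=\ex\int_0^\infty e^{-rt}\big[(q_k^+-q_k\xi_t)\,dt
+\eps_+\,d\xi^++\eps_-\,d\xi^-\big].
\]
Each term is nonnegative, and
$\int(q_k^+-q_k\one\{k<\theta\})\,dk=\sigma^2(\theta-g_0)^2/2G$. By
(\ref{eq:coarea}) and Tonelli's theorem, every strategy therefore satisfies
\begin{equation}
\Lambda(\theta)=\int_\R\Lambda_k(\xi^k)\,dk .
\label{eq:layers}
\end{equation}

Fix $k$, and put $u=u_k$ and $\psi=q_k-(r-\LL)u$. The process $e^{-rt}u(X_t)$
has drift $e^{-rt}(\psi-q_k)$. Integrating its product with $\xi_t$ by parts
gives
\begin{multline}
\Lambda_k(\xi)=-\xi_{0-}u(x)\\
+\ex\int_0^\infty e^{-rt}\big[(q_k^+-\psi\xi_t)\,dt
+(\eps_+-u)\,d\xi^++(\eps_-+u)\,d\xi^-\big].
\label{eq:verify}
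\end{multline}
To justify this, stop at $\tau_n$. The stochastic integral has mean zero, and
the terminal term is bounded by $2\eps e^{-r\tau_n}\to0$. Monotone convergence
then applies, because $\psi\le q_k^+$: at almost every point where $\psi>0$ we
have $u=\eps_+$ and $u'=u''=0$, so that $\psi=q_k-r\eps_+$.

Let $\hat\xi^k$ switch on whenever $u(X_t)=\eps_+$, switch off whenever
$u(X_t)=-\eps_-$, and otherwise stay as it is. It is an adapted switch because
$u(X_t)$ is continuous. It makes the last two terms of (\ref{eq:verify}) vanish.
By (\ref{eq:obstacle}) it is on where $\psi>0$ and off where $\psi<0$, so it
minimises the $dt$ term too. Hence $\hat\xi^k$ minimises $\Lambda_k$.

These switches fit together into a strategy. By (\ref{eq:zones}), a signal to
buy one lot is a signal to buy every lower lot, and a signal to sell it is a
signal to sell every higher lot. So $\hat\xi^k_t$ is nonincreasing in $k$, and
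drops from $1$ to $0$ at
\[
\hat\theta_t=\theta_{0-}+\int_\R\big(\hat\xi^k_t-\hat\xi^k_{0-}\big)\,dk .
\]
The total $\int\Lambda_k(\hat\xi^k)\,dk$ is finite, being at most the loss from
never trading. Thus $\int|d\hat\xi^k|\,dk$ is almost surely locally finite, and
$\hat\theta$ is a strategy with $d\hat\theta^\pm\le\int(d\hat\xi^k)^\pm dk$. By
(\ref{eq:layers}),
\[
\Lambda(\hat\theta)\le\int_\R\Lambda_k(\hat\xi^k)\,dk\le\Lambda(\theta)
\qquad\mbox{for every strategy }\theta .
\]
The optimum is unique because (\ref{eq:loss}) is strictly convex.

Finally, (\ref{eq:zones}) gives $g_-(X_t)\le\hat\theta_t\le g_+(X_t)$. If a lot
is bought at time $t$, no higher lot was held just before. A higher lot is then
held at $t$ only if it too has just been bought, so $\hat\theta_t=g_-(X_t)$.
Sales are symmetric. This proves (a).

Incidentally, the minimum of (\ref{eq:verify}) depends on $\xi_{0-}$ only
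through its first term. So $u_\theta(x)$ is indeed the $\theta$-derivative of
the value function.

\subsection*{Boundary equations}

On a slice both inequalities in (\ref{eq:obstacle}) apply, so $u=u_\theta$
solves $(r-\LL)u=q_\theta$, that is,
\begin{equation}
u''=\frac2G\big(\theta-g_0-g_0u'\big)+\frac{2r}{\sigma^2}\,u .
\label{eq:ode}
\end{equation}
At a finite end of a slice the $C^1$ function $u$ has a global maximum or
minimum, so $u'=0$ there. In the situation of (b), therefore,
\begin{equation}
u(h_-)=\eps_+,\qquad u(h_+)=-\eps_-,\qquad u'(h_-)=u'(h_+)=0 .
\label{eq:paste}
\end{equation}
Write $u=\beta_+C_++\beta_-C_-+I$ on the slice. Then (\ref{eq:paste}) says that
both matrices in (\ref{eq:det}) annihilate the vector $(\beta_+,\beta_-,1)$.
This proves (b).

\subsection*{Small costs}

Put $s=\eps^{1/3}$. Let $x$ be interior to a compact interval $N\subset J$, and
let $\theta=g_0(x)$. All estimates below are uniform while $x$ stays away from
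the ends of $N$. By the Lemma, outside an $O(s)$-neighbourhood of $x$ in $N$ we
have $u=\eps_+$ on one side and $u=-\eps_-$ on the other. So at least one slice
meets $N$, and each that does lies within $O(s)$ of $x$.

\vspace{2mm}\noindent{\bf Width.}
Take such a slice, and call its ends $m\pm\ell$, where $\ell$ has the sign of
$-g_0'$. On it $\theta-g_0=O(s)$ and $u=O(s^3)$, so $(pu')'=O(s)$. As $u'$
vanishes at the ends, $u'=O(s^2)$ and $u''=O(s)$. Differentiating (\ref{eq:ode})
gives
\begin{equation}
u'''=-\frac2G\big(g_0'+g_0u''\big)+O(s^2)=-\frac2G\,g_0'(x)+O(s).
\label{eq:third}
\end{equation}
Two integrations by parts, using $u'(m\pm\ell)=0$, give the error formula of the
trapezoidal rule:
\begin{equation}
u(m-\ell)-u(m+\ell)=\frac12\int_{-\ell}^{\ell}(\ell^2-z^2)\,u'''(m+z)\,dz
=\frac23\,\ell^3u'''(\zeta)
\label{eq:trap}
\end{equation}
for some $\zeta$ in the slice. By (\ref{eq:third}) this is positive for small
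$\eps$, which forces $u(m-\ell)=\eps_+$ and $u(m+\ell)=-\eps_-$. So $u$ crosses
every slice in $N$ in the same direction. There can be only one, since between
two of them $u$ would have to cross back. Hence $h_\pm=m\pm\ell$, and
(\ref{eq:trap}) reads
\[
2\eps=\frac23\,\ell^3\Big(-\frac2G\,g_0'(x)+O(s)\Big),\qquad\mbox{that is,}\qquad
\ell=w(x)+O(s^2).
\]
This is the cube-root law.

\vspace{2mm}\noindent{\bf Displacement.}
Average (\ref{eq:ode}) over the slice. By (\ref{eq:paste}) the mean of $u''$ is
$0$ and the mean of $u'$ is $-\eps/\ell$. Since $(g_0-\theta)u'$ and $u$ are
$O(\eps)$,
\[
\theta=g_0(m)+\tfrac16g_0''(m)\,\ell^2-\theta\eps/\ell+O(\eps).
\]
Substituting $\theta=g_0(x)$ and $\eps/\ell=-2g_0'w^2/3G+O(\eps)$, we find
\[
m=x+d(x)+O(\eps),\qquad d=-\Big(\frac{2g_0}{3G}+\frac{g_0''}{6g_0'}\Big)w^2 .
\]

The half-width has no term of order $s^2$. Indeed, differentiating
(\ref{eq:ode}) further shows that $u^{(4)}$ and $u^{(5)}$ are bounded. As $u''$
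has mean zero, $u''(m)=O(s^2)$, so $u'''(m)=-2g_0'(m)/G+O(s^2)$ by
(\ref{eq:third}). As the weight in (\ref{eq:trap}) is even,
$u'''(\zeta)=u'''(m)+O(s^2)$. With $m-x=O(s^2)$ this gives $\ell=w(x)+O(\eps)$,
and (\ref{eq:h}) follows.

\vspace{2mm}\noindent{\bf The vertical direction.}
The map $y\mapsto y\pm w(y)+d(y)$ has derivative $1+O(s)$, and takes the value
$x+O(\eps)$ at
\[
y_\pm=x\mp w+ww'-d ,
\]
with the right-hand side evaluated at $x$. By (\ref{eq:h}), the end $h_\pm$ of
the slice at height $g_0(y)$ lies on opposite sides of $x$ for $y=y_\pm-K\eps$
and $y=y_\pm+K\eps$, if the constant $K$ is large. So $g_\pm(x)$ lies between
these two heights, and $g_\pm(x)=g_0(y_\pm)+O(\eps)$. Taylor's formula and
$w'=-wg_0''/3g_0'$ now give (\ref{eq:g}). This proves (c). \qed

\section*{Examples}

For the OU process, $\mu=a-bx$ with $b>0$ and $\sigma$ is constant. The standing
assumptions hold and $g_0''=0$, so (\ref{eq:g}) becomes
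\[
\frac{g_\pm(x)}{G}=\frac{a-bx}{\sigma^2}
\bigg(1-\Big(\frac{2b\eps^2}{3\sigma^2}\Big)^{1/3}\bigg)
\pm\Big(\frac{3b^2\eps}{2\sigma^4}\Big)^{1/3}+O(\eps),
\]
as in \cite{MS}. We show in the Appendix that in this model, at every height and
for costs of any size, (\ref{eq:det}) has exactly one solution with $h_-<h_+$.

The other example in \cite{MS} has $\mu=-bx$ and
$\sigma(x)=\sigma_0(1+c^2x^2)^\nu$. For $0\le\nu<\frac12$ the function
$\LL x^2$ is bounded above, so $\ex X_t^2$ grows at most linearly and
(\ref{eq:finite}) holds. When $\nu>\frac14$ the costfree position has two
turning points, and the method of \cite{MS} does not apply. For
$\frac14<\nu<\frac12$ our parts (a) and (b) hold unchanged, and (c) holds away
from those two points.

This example also shows that the term in $g_0''$ matters. With $\nu=\frac14$,
$\sigma_0=c=1$, $b=\frac12$ and $G=2$, as in Figure~2(d) of \cite{MS}, the
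vertical displacement is
\[
\Big(\frac{x}{3(1+x^2)^2}+\frac{x}{(1+x^2)^{5/2}}\Big)w^2+O(\eps),
\]
and equation (20) of \cite{MS} gives only the first term. In expanding the sum
of its two boundary equations, that paper discards a remainder of fourth order
in the width, which is as large as the terms retained. Its displacement formulas
are thus correct only where $g_0''=0$; its widths are unaffected. Our vertical
displacement can be written as $(2w^2/3\sigma^2)\LL g_0$, and in that form it
agrees with Martin's later multifactor formula \cite[eq.~(10)]{Martin}.

\section*{Conclusions}

The boundary equations of \cite{MS} say that the value of the marginal lot
passes from $\eps_+$ to $-\eps_-$ with zero slope at both ends. Where the
coefficients are $C^3$ and $g_0'\ne0$, the trapezoidal rule then gives the width
of the buffer, and an average of the ODE gives its displacement. We have not
computed the terms of order $\eps$ and beyond. Nor have we found the width at a
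turning point of $g_0$, where the Lemma gives only an upper bound.

\section*{Appendix}

\subsection*{Note on the marginal value: proof of the Lemma}

\noindent{\bf Existence.}
Let $Q_n(x,v)$ be the point of the interval
$[-n(v+\eps_-)^+,\,n(\eps_+-v)^+]$ nearest to $q_\theta(x)$. It is Lipschitz in
$v$, and $|Q_n|\le|q_\theta|$. On $[-n,n]$ consider the equation
$(r-\LL)v=Q_n(x,v)$, written as
\begin{equation}
(pv')'=\frac{2p}{\sigma^2}\big(rv-Q_n(x,v)\big),\qquad v'(-n)=0 .
\label{eq:shoot}
\end{equation}
The right-hand side is positive when $v>\eps_+$ and negative when $v<-\eps_-$.
So $v'(n)>0$ if we start with $v(-n)>\eps_+$, and $v'(n)<0$ if we start with
$v(-n)<-\eps_-$. Some starting value therefore gives a solution $v_n$ with
$v_n'(n)=0$. At a maximum of $v_n$, even at an endpoint, $v_n'=0$ and
$v_n''\le0$. Hence $v_n\le\eps_+$, and likewise $v_n\ge-\eps_-$.

By (\ref{eq:shoot}), $(pv_n')'$ is locally bounded uniformly in $n$. As $v_n$ is
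bounded, the same follows for $v_n'$ and $v_n''$. By Arzel\`a--Ascoli a
subsequence converges locally in $C^1$ to a function $u$ with locally Lipschitz
derivative. On a compact interval where $u<\eps_+$ we have
$n(\eps_+-v_n)\to\infty$, so eventually $(r-\LL)v_n\ge q_\theta$. In integrated
form this passes to the limit. The other half of (\ref{eq:obstacle}) is
symmetric.

\vspace{2mm}\noindent{\bf Comparison.}
Let $u$ and $v$ be solutions at heights $\theta$ and $\vartheta$. Where $u>v$ we
have $u>-\eps_-$ and $v<\eps_+$, so
$(r-\LL)(u-v)\le(\vartheta-\theta)\sigma^2/G$. Apply It\^o's formula until $X$
leaves $\{u>v\}$ or until $\tau_n$, and let $n\to\infty$. Since $u-v$ is
bounded,
\[
u(x)-v(x)\le\frac{(\vartheta-\theta)^+}{G}\;\ex\int_0^\infty e^{-rt}\sigma^2\,dt .
\]
Thus $u_\theta$ is unique, and $u_\theta(x)$ is continuous and nonincreasing in
$\theta$.

\vspace{2mm}\noindent{\bf The boundaries.}
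Suppose that $u_\theta(x)<\eps_+$ and $M=g_0(x)-\theta\ge0$, and let
$0<\delta\le1$. Within distance $\delta$ of $x$, wherever $u<\eps_+$,
(\ref{eq:obstacle}) gives
\[
(pu')'\le-\kappa,\qquad \kappa=c_1M-c_2(\delta+\eps).
\]
Here and below the $c_i$ are positive, locally uniform in $x$, and independent
of $\theta$, $\delta$ and $\eps_\pm$. If $\kappa>0$, move a distance $\delta$
from $x$, to the right if $u'(x)\le0$ and to the left otherwise. Then $u$ keeps
falling, so it stays below $\eps_+$, and it falls by at least
$c_3\kappa\delta^2$ in all. It cannot fall by more than $2\eps$. Whatever the
sign of $\kappa$, we conclude that
\[
M\le R,\qquad R=c_4(\delta+\eps/\delta^2).
\]
So $u_\theta(x)=\eps_+$ for $\theta<g_0(x)-R$, and symmetrically
$u_\theta(x)=-\eps_-$ for $\theta>g_0(x)+R$. Continuity and monotonicity in
$\theta$ now give (\ref{eq:zones}), with $g_-<g_+$ and $|g_\pm-g_0|\le R$. For
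small $\eps$, take $\delta=\eps^{1/3}$. \qed

\subsection*{Note on the converse of the boundary equations}

Suppose that $\gamma_-=G(\mu-r\eps_+)/\sigma^2$ and
$\gamma_+=G(\mu+r\eps_-)/\sigma^2$ are strictly decreasing. We show that any
solution $h_-<h_+$ of (\ref{eq:det}) then gives the only slice at height
$\theta$.

Since $r>0$, a nonzero solution of $(r-\LL)C=0$ has no positive maximum or
negative minimum, and so cannot vanish twice. The upper left $2\times2$ minor in
(\ref{eq:det}) is therefore nonzero, and (\ref{eq:det}) yields a solution $v$ of
(\ref{eq:ode},\ref{eq:paste}) on $[h_-,h_+]$. Wherever $v'=0$,
\[
\tfrac12Gv''=\theta-\gamma_-+rG(v-\eps_+)/\sigma^2 .
\]
If $v$ had an interior maximum $v(z)\ge\eps_+$, then $\gamma_-(z)\ge\theta$, and
so $\gamma_->\theta$ on $[h_-,z)$. The minimum of $v$ over $[h_-,z]$ is attained
at a point of $[h_-,z)$ with $v\le\eps_+$, $v'=0$ and $v''\ge0$, contradicting
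the display. So $v<\eps_+$ in the interior. It follows that $v''(h_-)\le0$, and
hence that $\gamma_-\ge\theta$, or $q_\theta\ge r\eps_+$, to the left of $h_-$.
The other end is symmetric. Thus $v$, extended by constants, satisfies
(\ref{eq:obstacle}) and equals $u_\theta$.

For the OU process the $\gamma_\pm$ are strictly decreasing, and a solution
always exists. If $u_\theta<\eps_+$ everywhere, then (\ref{eq:obstacle}) and
It\^o's formula would give $u_\theta(x)\ge\ex\int_0^\infty e^{-rt}q_\theta\,dt$.
This is impossible, as the right-hand side is a nonconstant affine function of
$x$. So $u_\theta$ attains $\eps_+$, and similarly $-\eps_-$, and some slice
joins the two values. The signs of $u''$ at its ends show, by (\ref{eq:ode}),
that $g_0(h_-)>\theta>g_0(h_+)$. Hence $h_-<h_+$.

\subsection*{Note on the value lost}

It is also observed in \cite{MS} that the minimal loss is of order $\eps^{2/3}$.
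We prove this assuming that there is an interval $J$ as in (c), that $g_0$ is
$C^2$ on $\R$, and that
$\ex\int_0^\infty e^{-rt}(\sigma^2|g_0'|^2+|\LL g_0|)\,dt<\infty$. The initial
position affects the loss by only $O(\eps)$, so take $\theta_{0-}=g_0(x)$.

For the upper bound we use the balance described by Rogers \cite{Rogers}. Trade
so that $Z=g_0(X)-\theta$ is reflected at $\pm\delta$, where $\delta\le1$.
It\^o's formula for $e^{-rt}Z_t^2$ gives
\[
2\delta\,\ex\int_0^\infty e^{-rt}|d\theta|
\le\ex\int_0^\infty e^{-rt}\big(\sigma^2|g_0'|^2+2\delta|\LL g_0|\big)\,dt .
\]
The loss is thus $O(\delta^2+\eps/\delta)$, and we take $\delta=\eps^{1/3}$.

For the lower bound, (\ref{eq:verify}) gives
\[
\Lambda_k(\hat\xi^k)\ge\ex\int_0^\infty e^{-rt}q_k^+\one\{k>g_-\}\,dt-2\eps .
\]
Fix a compact interval $N\subset J$, and integrate over $k$ in a bounded
neighbourhood of $g_0(N)$. The other lots have nonnegative loss, so for small
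$\eps$
\[
\Lambda(\hat\theta)\ge\ex\int_0^\infty e^{-rt}\,\one\{X_t\in N\}\,
\frac{\sigma^2}{2G}(g_0-g_-)^2\,dt-O(\eps).
\]
Since $\sigma>0$, the price spends positive expected time in $N$. By
(\ref{eq:g}), the right-hand side is then at least a positive multiple of
$\eps^{2/3}$.

\end{document}
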